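# The Query Complexity of Exact Generalized Gini Optimization: Random Multiagent Knapsacks with Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise comparisons are needed to certify an exactly optimal multiagent knapsack when the Decision Maker follows a generalized Gini function with unknown weights. Answers are error-free and instances are random: the number $n$ of agents is fixed, the $p$ items are independent with a common positive Lipschitz density, the capacity is proportional to $p$, and $p\to\infty$. For weights drawn from any density, the optimal number of queries is $(r-1)\log_2p\pm O(n\log\log p)$, where $r$ is the number of distinct utility levels in the limiting optimal solution. For statistically symmetric agents and non-utilitarian weights, the dependence on $p$ disappears. With probability close to one for large $n$, it then suffices to ask $O((n/\log^2n)^{1/3})$ comparisons of feasible knapsacks, plus a number logarithmic in the inverse distance to utilitarianism. This order in $n$ is optimal for well-spread weights, including those of the classical Gini function. On the same instances, with weights drawn from a density, the number of queries of the standard current solution strategy tends to infinity with $p$. The proofs rest on a Poisson limit for near-optimal knapsacks.

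## 1 Introduction

Selecting items for a group of agents requires a compromise between total utility and equity. Generalized Gini social evaluation functions (GSFs) express this compromise by a weighted sum of the sorted individual utilities, with larger weights on the worse-off agents (Weymark 1981). The weights reflect the values of a Decision Maker (DM) and must be learned from her.

Bourdache and Perny (2019) introduced incremental procedures that learn them while solving the multiagent knapsack problem (MKP). On random instances they observed that a few queries often certify the exact optimum although the weights remain poorly known, and they identified this as the reason for the success of the approach. Their guarantee does not capture the phenomenon. It comes from halving the range of every weight (strategy S2), is linear in the number of agents, and becomes infinite at zero regret. For the current solution strategy (S1), which performed best in their tests, they obtained no bound.

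We determine how much must be learned to certify the exact optimum of a large random instance. The number $n$ of agents is fixed, the number $p$ of independent items tends to infinity, and answers are error-free. Under the distributional assumptions of Section 2, we obtain three results.

- **One parameter per boundary between welfare classes needs high precision.** The agents split into $r$ classes with asymptotically equal utility. For weights drawn from a density, $(r-1)\log_2p$ queries are necessary and sufficient, up to $O(n\log\log p)$ (Theorem 1).
- **Symmetric agents need far fewer queries than there are weights.** For well-spread weights and large $n$, certification takes $\Theta((n/\log^2n)^{1/3})$ queries in the limit $p\to\infty$ (Theorems 2 and 3). Finding the optimum with fixed confidence, without certifying it, takes only $O(n^{1/4})$ (Proposition 6).
- **The empirical ranking of S1 and S2 is eventually reversed.** For symmetric agents and weights drawn from a density, the number of queries of S2 stays bounded in probability, whereas that of S1 diverges (Theorem 4).

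These results count queries and make no claim about running time.

Section 2 presents the model and Section 3 discusses earlier work. Section 4 establishes the Poisson limit. Sections 5 and 6 treat general and symmetric agents, and Section 7 compares S1 with S2.

## 2 The Random Fair Multiagent Knapsack Problem

There are $n\ge2$ agents. Item $k\in\{1,\dots,p\}$ has a utility vector $u_k\in[0,1]^n$ and a weight $w_k\in[0,1]$. A knapsack $z\in\{0,1\}^p$ has utility vector $x(z)=\sum_kz_ku_k$. It is feasible if its slack $\mathrm{sl}(z)=W-\sum_kz_kw_k$ is nonnegative.

**Random instances.** Throughout, the pairs $(u_k,w_k)$ are independent with a common positive Lipschitz density on $[0,1]^{n+1}$, and $W=\beta p$ with $0<\beta<\mathbb Ew$. Agents are *symmetric* if the density is invariant under permutations of the utilities. The uniform density with $\beta=1/4$ is the fixed-capacity counterpart of the benchmark of Bourdache and Perny.

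We write w.h.p. for "with probability tending to 1 as $p\to\infty$". Constants may depend on everything but $p$, except in Section 6. Logarithms without a base are natural.

**Preferences.** Let $\mathcal A$ be the set of vectors $\alpha_1\ge\dots\ge\alpha_n\ge0$ with sum 1. The GSF is $f_\alpha(x)=\sum_i\alpha_ix_{(i)}$, where $x_{(1)}\le\dots\le x_{(n)}$. For $1\le i<n$, put
$$F_i=\alpha_1+\dots+\alpha_i-i/n,\qquad g_i(x)=x_{(i+1)}-x_{(i)}.$$
If $\bar x$ is the mean of $x$, summation by parts gives
$$f_\alpha(x)=\bar x-\langle F,g(x)\rangle.\tag{1}$$
We identify $\alpha$ with $F$, which we interpolate linearly to a concave function on $[0,n]$ vanishing at both ends. The utilitarian DM has $F=0$. Every other DM has $F>0$ on $(0,n)$.

**Queries.** A query shows two utility vectors, and the DM reports which is better or that they tie. By (1), this reveals the sign of an affine function of $F$, and any affine function can be tested in this way. A strategy chooses its queries from the instance and the earlier answers. It *certifies* when some feasible knapsack is optimal for all weights consistent with the answers, that is, when the minimax regret is zero.

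A strategy can always finish with a *tournament*. If $N$ knapsacks are optimal for some consistent weights, then $N-1$ comparisons find the DM's favorite among them and certify it.

**Welfare classes.** Let $P(\alpha)$ be the convex hull of the permutations of $\alpha$, so that $f_\alpha(x)=\min_{\lambda\in P(\alpha)}\langle\lambda,x\rangle$. The limiting dual function is
$$D(\lambda,\mu)=\beta\mu+\mathbb E(\langle\lambda,u\rangle-\mu w)_+.$$
For $\lambda$ in the simplex, its minimizer in $\mu$ lies in the interior of a fixed interval $[\mu_1,\mu_2]\subset(0,\infty)$.

The hyperplane $\langle\lambda,u\rangle=\mu w$ meets the interior of the cube. The second derivative of $D$ in direction $(\lambda',\mu')$ is a positively weighted integral of $(\langle\lambda',u\rangle-\mu'w)^2$ over this section, so it vanishes only in directions parallel to $(\lambda,\mu)$. Hence $D$ is strongly convex on the product of the simplex and $[\mu_1,\mu_2]$.

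Let $(\lambda^\circ,\mu^\circ)$ be the unique minimizer with $\lambda^\circ\in P(\alpha)$, and let
$$x^\circ=\nabla_\lambda D(\lambda^\circ,\mu^\circ)=\mathbb E\big[u\,\mathbf 1\{\langle\lambda^\circ,u\rangle>\mu^\circ w\}\big].$$
The *welfare classes* are the level sets of $x^\circ$, and $r=r(\alpha)$ is their number. The $r-1$ ranks $i$ with $g_i(x^\circ)>0$ are the *boundary ranks*.

Let $V\subset\mathbb R^n$ be the space of vectors summing to zero on every class, and $\pi$ the orthogonal projection onto $V$. By optimality, $\lambda^\circ$ lies on the face $\Phi$ of $P(\alpha)$ that minimizes $\langle\cdot,x^\circ\rangle$. The vertices of $\Phi$ are the permutations of $\alpha$ giving each class the weights of its ranks, so $\Phi\subset\lambda^\circ+V$. We call $\alpha$ *regular* if $\lambda^\circ$ is interior to $\Phi$ in $\lambda^\circ+V$. For regular weights, Section 4 shows that the optimal utility vector is $px^\circ+o(p)$.

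**Example 1.** *Suppose that the agents form two groups and the density is invariant under permutations within each group. Uniqueness of $\lambda^\circ$ gives $r\le2$, whatever the group sizes. If the utilitarian $x^\circ$ favors one group, then $r=2$ for all nearly utilitarian weights, by continuity.*

**Proposition 1.** *Almost every $\alpha\in\mathcal A$ is regular. For symmetric agents, $r=1$ and every non-utilitarian $\alpha$ is regular.*

*Proof.* Within the simplex, $P(\alpha)$ is defined by the inequalities $\sum_{i\in S}\lambda_i\le\alpha_1+\dots+\alpha_{|S|}$ (Rado 1952). For strictly decreasing $\alpha$ the right side is strictly concave in $|S|$, so the sets tight at $\lambda^\circ$ are nested. The unions of the lowest classes are tight. If $\alpha$ is not regular, some other proper nonempty set is tight, and its size $j$ is not a boundary rank.

Since $x^\circ\perp V$, the pair $(\lambda^\circ,\mu^\circ)$ also minimizes $D$ when $\lambda$ ranges over the part of the simplex in $\lambda^\circ+V$. Given the ordered classes, it is therefore determined by the values of $F$ at the boundary ranks, and so is $F_j$. This confines $F$ to finitely many graphs of functions, a null set.

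For symmetric agents, uniqueness makes $\lambda^\circ$ and $x^\circ$ constant vectors, and $\lambda^\circ$ is interior when $F>0$. □

## 3 Related Work

A first line of work concerns elicitation by comparisons. The current solution strategy is due to Boutilier et al. (2006), and Bourdache and Perny (2019) applied it to GSFs in the MKP. Building on Kane et al. (2017), Cohen-Addad et al. (2025) optimize an unknown linear function over any set system with a nearly quadratic number of feasible comparisons. Barat et al. (2026) recover the objective of a packing program from comparisons. Ge, Juba, and Vorobeychik (2024) and Zilberstein et al. (2026) bound the cost of learning a linear utility to a given accuracy. These guarantees hold for all inputs and are at least linear in the number of parameters. Ours concern random inputs, where the optimal number of queries can be much smaller.

A second line concerns random integer programs. Lueker (1982), Dyer and Frieze (1989), and Borst, Dadush, and Mikulincer (2023) prove integrality gaps of order at most $\log^2p/p$ by changing items of small reduced cost. We use the same decomposition. Beier and Vöcking (2006) separate the best solution from the second best by an inverse polynomial, which suggests learning every parameter to $O(\log p)$ bits. To improve on this we need the joint law of all near-optimal solutions. Our moment computation follows the method used for number partitioning by Borgs, Chayes, and Pittel (2001).

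The limit obtained is a continuous logit choice model in the sense of Dagsvik (1994). The coupling inequality in Proposition 6 is known (Angel and Spinka 2019). Proposition 4 adapts the adaptive approximation of convex functions by Burkard, Hamacher, and Rote (1991).

## 4 A Poisson Limit for Near-Optimal Knapsacks

We use four classical facts.

- **(T1)** Over a family of sets of finite VC dimension, w.h.p. the sample averages of a bounded function times the indicator of a set are all within $O(\sqrt{\log p/p})$ of their means. Also, every set containing no sample point has probability $O(\log p/p)$ (Vapnik and Chervonenkis 1971; Haussler and Welzl 1987).
- **(T2)** Standardized sums of bounded i.i.d. vectors whose law has an absolutely continuous component converge to a Gaussian in total variation (Prokhorov's theorem; see Bally and Caramellino 2016).
- **(T3)** If the summands have a bounded density, the densities converge uniformly (Bhattacharya and Rao 1976).
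- **(T4)** Suppose that $\sigma\to\infty$, that $X/\sigma$ is asymptotically standard normal, and that for each $T$ we have $|\mathbb Ee^{i\omega X}|\le e^{-c_T\sigma^2\omega^2}$ on $|\omega|\le T$, with $c_T>0$. Then $\sqrt{2\pi}\,\sigma\Pr(X\in I)\to|I|$ for each bounded interval $I$, and $\Pr(X\in I)=O(1/\sigma)$ uniformly over unit intervals. This follows by Fourier inversion and dominated convergence for test functions with compactly supported transform, as in Stone (1965).

Fix a regular $\alpha$. Put $d=n-r+1$, $a_k=(\pi u_k,w_k)\in V\times\mathbb R\cong\mathbb R^d$, and $b=(0,W)$. For $y=(y',y_d)\in V\times\mathbb R$, let $\lambda=\lambda^\circ-y'$ and $\mu=\mu^\circ+y_d$, and define
$$c_k(y)=\langle\lambda,u_k\rangle-\mu w_k=c_k(0)-\langle y,a_k\rangle,\qquad D_p(y)=\mu W+\sum_kc_k(y)_+.$$
Unless an argument is shown, these quantities are evaluated at a minimizer $y$ of $D_p$.

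A knapsack *flips* item $k$ if $z_k\ne\mathbf 1\{c_k>0\}$. Its *cost* is the sum of $|c_k|$ over the flipped items. Then
$$\langle\lambda,x(z)\rangle=D_p-\mathrm{cost}(z)-\mu\,\mathrm{sl}(z).\tag{2}$$
Its *residual* is $R(z)=\sum_kz_ka_k-b=(\pi x(z),-\mathrm{sl}(z))$. The *core* is the set of items with $|c_k|\le\tau:=\log^3p/p$.

A process of points $(t,v)$ *converges on cones* if its restriction to every region $\{t+\varepsilon|v|\le L\}$, $\varepsilon>0$, converges in law as a finite configuration.

**Proposition 2.** *W.h.p. $|y|\le p^{-1/3}$ and the core has $O(\log^3p)$ items. There are random numbers $\theta=\Theta(p/\log p)$ and $M=\Theta(\log p)$ such that the points*
$$(\theta\,\mathrm{cost}(z)-M,\ \theta R(z)),\qquad z\in\{0,1\}^p,$$
*converge on cones. Conditionally on a bounded positive random variable $\Lambda$, the limit is a Poisson process of intensity $\Lambda e^t\,dt\,dv$.*

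*Proof.* **Step 1: the core items are asymptotically independent.** The mean of $D_p/p$ has zero gradient and positive definite Hessian at $0$. On the sphere $|y|=p^{-1/3}$, the expected gradient of $D_p$ thus has outward component $\Omega(p^{2/3})$. By (T1), its fluctuations are uniformly $O(\sqrt{p\log p})$. So w.h.p. all minimizers lie inside the sphere.

One minimizer is a vertex $y_J$, defined by $c_k(y_J)=0$ for $k$ in a set $J$ of $d$ items. The optimality condition is
$$b=\sum_{k\notin J}a_k\mathbf 1\{c_k(y_J)>0\}+\sum_{k\in J}\xi_ka_k,\qquad\xi\in[0,1]^d.\tag{3}$$
Let $\varphi$ be the density of $(c_k(0),a_k)$ and $\rho=2\int\varphi(0,a)\,da>0$. The item density is Lipschitz, and the hyperplane $c_k(0)=0$ is parallel to no facet of the cube. Hence
$$\int|\varphi(c+\langle y,a\rangle,a)-\varphi(0,a)|\,da=O(|c|+|y|).\tag{4}$$
A Chernoff bound and a union bound over the at most $p^d$ sets $J$ show that the core has size $(1+o(1))\rho p\tau$ w.h.p.

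Fix a small $\varepsilon_0>0$. Call an item *far* if $|c_k(0)|>\varepsilon_0$ and *near* otherwise, and condition on which items are far. Far items lie outside the core and enter (3) only through
$$B=b-\sum_{k\text{ far}}a_k\mathbf 1\{c_k(0)>0\}.$$
By (T2), at a cost $o(1)$ in probability, we may take $B$ Gaussian and independent of the near items, with density $\gamma$ and covariance eigenvalues $\Theta(p)$. The values of $B$ satisfying (3) for different $J$ form parallelepipeds with disjoint interiors, being subdifferentials of one convex function up to sign. Thus $J$ is almost surely unique.

Fix $J$ and the set $C$ of other core indices. Let $G$ be the contribution to (3) of the near items outside the core, and $a_J$ the matrix with columns $a_k$, $k\in J$. On the event specified by $J$ and $C$, the near items and $\xi$ have density
$$|\det a_J|\;\gamma\big(G+O(\log^3p)\big)$$
relative to the law of the near items times Lebesgue measure. W.h.p. $|G-\mathbb EB|\le p^{2/3}$, and then the second factor is $(1+o(1))\gamma(G)$ uniformly.

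Change variables from $(c_k(0))_{k\in J}$ to $y$, with Jacobian $|\det a_J|$. Given $y$ and the near items outside the core, the density factorizes up to $1+o(1)$:

- $\xi$ is uniform, and $a_J$ has density proportional to $(\det a_J)^2\prod_{k\in J}\varphi(\langle y,a_k\rangle,a_k)$;
- each pair $(c_k,a_k)$, $k\in C$, has density proportional to $\varphi(c+\langle y,a\rangle,a)\mathbf 1\{|c|\le\tau\}$.

Since $|C|p^{-1/3}\to0$, (4) lets us replace all these slices of $\varphi$ by $\varphi(0,\cdot)$ at total variation cost $o(1)$.

We have reached the following model. For $k\in C$, the costs $e_k=|c_k|$ are uniform on $[0,\tau]$. The vectors $\tilde a_k=-\mathrm{sign}(c_k)a_k$ have a fixed bounded, symmetric, compactly supported density with covariance $\Sigma$. All these variables are independent. A knapsack flipping $S\subseteq C$ and nothing outside the core has cost $e(S)=\sum_Se_k$ and residual $o+\sum_S\tilde a_k$, where $o=\sum_J(z_k-\xi_k)a_k$.

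The $2^d$ *offsets* $o$ are independent of the items in $C$ and have a fixed joint law. They are almost surely distinct and nonzero, and we condition on them.

**Step 2: counting sets of given cost.** By Chernoff bounds, w.h.p. $\#\{k:e_k\le t\}=(1+o(1))\rho pt$ uniformly for $\sqrt{\log p}/p\le t\le\tau$. Condition on such costs. For $K$ of order $\log p$, put $\theta=\rho p/K$. Then $\sum_kh(\theta e_k)\sim K\int_0^\infty h$, uniformly in $K$, for the smooth exponentially decaying functions $h$ that occur below.

Draw $S$ by including each $k$ independently with probability $1/(1+e^{\theta e_k})$. Let $M$ and $\sigma^2$ be the mean and variance of $\theta e(S)$, and put $X(S)=\theta e(S)-M$. Each set has probability $e^{-H-X(S)}$, where
$$H=M+\sum_k\log(1+e^{-\theta e_k}).$$
Each of $M,\sigma^2,H$ is asymptotic to a positive constant times $K$. By continuity we can choose $K=\Theta(\log p)$ so that
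$$e^H=\sigma\theta^dK^{d/2}.$$
Since $\theta\tau-M\to\infty$, knapsacks flipping an item outside the core eventually lie outside any given cone.

Lyapunov's theorem shows that $X/\sigma$ is asymptotically normal. The $\Theta(K)$ items with $\theta e_k\in[1/T,2/T]$ give the bound on the characteristic function required in (T4). Therefore
$$\#\{S:X(S)\in I\}=\mathbb E\big[e^{H+X}\mathbf 1\{X\in I\}\big]\sim\frac{\theta^dK^{d/2}}{\sqrt{2\pi}}\int_Ie^t\,dt.\tag{5}$$
Moreover, the count for $I=[t,t+1]$ is $O(e^t\theta^dK^{d/2})$ uniformly in $t$.

**Step 3: factorial moments.** Fix bounded boxes $I_j\times B_j$ for $j\le m$. We count the tuples of distinct pairs $(o_j,S_j)$ whose points fall in these boxes. The sets are nonempty, since $X(\emptyset)=-M\to-\infty$.

Call a tuple of sets *typical* if each cell of its Venn diagram, other than the outer cell, has size within $K^{3/4}$ of its mean under independent draws from Step 2. These means are asymptotic to positive multiples of $K$. By Bernstein's inequality, independent draws are atypical with probability $e^{-\Omega(\sqrt K)}$. Hence the number of atypical $m$-tuples with bounded values of $X$ is
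$$O\big(e^{mH-\Omega(\sqrt K)}\big)=o(\theta^{dm}).\tag{6}$$

In a typical tuple, $|S_j|\sim\kappa_1K$ and $|S_j\cap S_l|\sim\kappa_2K$ for $j\ne l$, with constants $\kappa_1>\kappa_2>0$ independent of $m$. Apply (T3) to the items belonging to a single set and the central limit theorem to the others. The joint density of the sums $K^{-1/2}\sum_{S_j}\tilde a_k$ then converges uniformly to that of $(Z_0+Z_j)_{j\le m}$, where $Z_0\sim\mathcal N(0,\kappa_2\Sigma)$ and $Z_j\sim\mathcal N(0,(\kappa_1-\kappa_2)\Sigma)$ are independent.

If $\chi$ is the density of $Z_1$, the limiting density at the origin is $\mathbb E\chi(Z_0)^m$. By (5) and (6), the expected contribution of typical tuples tends to
$$\mathbb E[\Lambda^m]\prod_j|B_j|\int_{I_j}e^t\,dt,\qquad\Lambda=2^d\chi(Z_0)/\sqrt{2\pi}.$$

From an atypical tuple, extract a maximal subfamily with linearly independent indicator vectors, say of size $m'$. Its incidence matrix has a nonzero integer minor of order $m'$, so its sums have joint density $O(1)$. It hits its boxes with probability $O(\theta^{-dm'})$. Its span contains at most $2^{m'}$ binary vectors, so it has $O(1)$ extensions to a full tuple. By (6), atypical subfamilies contribute $o(1)$.

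If the subfamily is typical, then $m'<m$ and all its Venn cells are nonempty. Its members are then the only nonzero binary vectors in its span. So two pairs share their set and have different offsets. Their points are $\Theta(\theta)$ apart and cannot both lie in the boxes.

The factorial moments thus converge to those of the stated process. As $\Lambda$ is bounded, this proves convergence on bounded sets.

**Step 4: tails.** The expected number of points with $S\ne\emptyset$ in $[t,t+1]\times B'$ is $O(e^t|B'|)$, uniformly in $t$ and $B'$. Indeed, sums over sets of size at least $cK$ have density $O(K^{-d/2})$, and Step 2 counts these sets. For small $c$, the other sets number at most $e^{H+t+1-\Omega(K)}=O(e^t\theta^d)$, and their sums have density $O(1)$.

The function $e^t$ is integrable on each cone. The expected number of these points in a cone but outside a large ball is therefore uniformly small. Finally, points with $S=\emptyset$ have $t=-M$ and $|v|=\Theta(\theta)$, so they leave every cone. □

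We now return to the GSF. Put $N(v)=\max_{\lambda'\in\Phi}\langle\lambda-\lambda',v\rangle$ for $v\in V$. Regularity gives $N(v)=\Theta(|v|)$. For every $x$,
$$f_\alpha(x)\le\langle\lambda,x\rangle-N(\pi x),\tag{7}$$
with equality if $x$ orders agents of different classes as $x^\circ$ does. By (2), the *deficit* $\Delta(z)=D_p-f_\alpha(x(z))$ of a feasible knapsack satisfies
$$\Delta(z)\ge\mathrm{cost}(z)+\mu\,\mathrm{sl}(z)+N(\pi x(z)).\tag{8}$$
A knapsack of cost $o(p)$ flips $o(p)$ items, since only $O(\varepsilon p)$ items have $|c_k|\le\varepsilon$. By (T1) it has $x(z)=px^\circ+o(p)$, and so equality holds in (8).

**Proposition 3.** *(a) For regular $\alpha$, w.h.p. the optimum $z^*$ is unique, has $\Delta(z^*)=o(\tau)$, flips only core items, and beats every other feasible knapsack by at least $1/p$.*

*(b) For symmetric agents, associate with each feasible $z$ the point*
$$(s,g)=\big(\theta(D_p-\bar x(z))-M,\ \theta g(x(z))\big).$$
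*These points form a process $\Pi_p$ that does not depend on $\alpha$. It converges on cones to a process $\Pi$ on $\mathbb R\times\mathbb R_+^{n-1}$ that is Poisson with intensity a random positive multiple of $e^s\,ds\,dg$.*

*Proof.* By (8), the feasible knapsacks with $\theta\Delta-M\le L$ lie in a cone. On it, $\theta\Delta-M$ is $t$ plus a nonnegative, positively homogeneous function of the residual. These values therefore converge to a Poisson process with intensity a random multiple of $e^\ell d\ell$. Hence $\Delta(z^*)=O(M/\theta)=o(\tau)$, and $\theta$ times the lead of $z^*$ has a positive limit in law. Since $\theta=o(p)$, (a) follows.

For symmetric agents, the construction does not involve $\alpha$, and (2) gives
$$s=t+\mu\theta\,\mathrm{sl}(z)-\langle y',\theta\pi x(z)\rangle.$$
Here $y'\to0$, and $g$ maps each of the $n!$ ordering chambers of $V$ linearly and bijectively onto $\mathbb R_+^{n-1}$. The preimage of a cone is thus contained in a cone. Integrating out the slack gives (b). □

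## 5 Elicitation with Several Welfare Classes

Near-optimal knapsacks have tiny utility gaps within each class. The corresponding weights therefore need little precision. The following procedure exploits this without knowing the item distribution.

**Algorithm 1.**

1. Bisect every $F_i$ to precision $\eta=\log^{-4}p$.
2. Compute an optimal knapsack $\hat z$ for any consistent weights.
3. For each $i$ with $g_i(x(\hat z))>p/\log p$, bisect $F_i$ to precision $\eta/p$.
4. If the minimax regret is positive, run a tournament.

**Theorem 1.** *(a) For each regular $\alpha$, Algorithm 1 certifies w.h.p. within $(r-1)\log_2p+O(n\log\log p)$ queries.*

*(b) Let $\alpha$ be drawn from a density on $\mathcal A$, independently of the instance. For any strategy, the probability of returning an optimal knapsack, certified or not, after fewer than $(r(\alpha)-1)(\log_2p-4\log_2\log p)$ queries tends to 0.*

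*Proof.* (a) By (1), $\Delta(\hat z)=O(\eta p)$. By (8), $x(\hat z)=px^\circ+o(p)$ and $|\pi x(\hat z)|=O(\eta p)$. Step 3 therefore selects exactly the boundary ranks. It remains to show that Step 4 is not needed.

Let $\alpha'$ be consistent after Step 3, and let $\Phi'$ be the face of $P(\alpha')$ for the ordered classes of $\alpha$. Add a constant to $\lambda$ on each class to obtain $\lambda'$ with $\Phi'\subset\lambda'+V$. Then $|\lambda'-\lambda|=O(\eta/p)$, and corresponding vertices of $\Phi$ and $\Phi'$ are $O(\eta)$ apart. Thus (7) and its equality case hold for $\alpha'$ and $\lambda'$, with a function $N'(v)=\Theta(|v|)$.

Suppose that a feasible $z$ is at least as good as $z^*$ under $\alpha'$. Write $x=x(z)$ and $x^*=x(z^*)$. From (2), (7) and $\Delta(z^*)=o(\tau)$ we get, for some $c>0$,
$$\mathrm{cost}(z)+c|\pi x|\le o(\tau)+O(\eta/p)\,|x-x^*|.$$
Each flip outside the core costs more than $\tau$, so $|x-x^*|=O(\log^3p+\mathrm{cost}(z)/\tau)$. Substituting gives $\mathrm{cost}(z)+|\pi x|=o(\tau)$.

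It follows that $g_i(x)-g_i(x^*)$ is $O(\log^3p)$ at the boundary ranks and $o(\tau)$ elsewhere. By (1), replacing $\alpha'$ with $\alpha$ changes the difference of their values by $O(\eta\tau)=o(1/p)$. Proposition 3(a) forces $z=z^*$. All estimates are uniform in $\alpha'$, so $z^*$ is certified.

(b) Fix the random choices of the strategy and one of the finitely many ordered partitions into $r\ge2$ classes. Given the instance, call weights with these classes *good* if their optimum is unique and, for some $(\lambda,\mu)\in\Phi\times[\mu_1,\mu_2]$, it contains all items with $\langle\lambda,u\rangle-\mu w>\tau$ and none with $\langle\lambda,u\rangle-\mu w<-\tau$. By Propositions 1 and 3(a) and dominated convergence, the probability that $\alpha$ has these classes and is not good tends to 0.

Suppose two good weight vectors share their optimum, and their pairs $(\lambda,\mu)$ are at distance $\delta$. By strong convexity, the gradients of $D$ at these pairs differ by $\Omega(\delta)$. The two hyperplanes thus classify a random item differently with probability $\Omega(\delta)$. Remove from this event the two strips $|\langle\lambda,u\rangle-\mu w|\le\tau$, which have probability $O(\tau)$. What remains contains no item of the instance. By (T1), w.h.p. $\delta=O(\tau)$ for all such pairs.

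The class sums of $\lambda$ determine $F$ at the boundary ranks. The good weights with a given optimum therefore have volume $O(\tau^{r-1})$. Outside a null set of weights, at most $2^Q$ outputs can be produced within $Q$ queries. For the stated $Q$, the good weights receiving a correct output have volume $O(2^Q\tau^{r-1})=O(\log^{1-r}p)$. Their probability tends to 0. □

## 6 Elicitation with Symmetric Agents

In this section agents are symmetric, $F>0$, and constants are absolute unless indicated. The $o(1)$ terms tend to 0 as $p\to\infty$ with everything else fixed. Put
$$q_n=(n/\log^2n)^{1/3}.$$

By (1), the DM prefers the points of $\Pi_p$ with smaller *loss* $\ell_F=s+\langle F,g\rangle$. In coordinates $(\ell,g)$, the intensity of $\Pi$ is proportional to $e^\ell e^{-\langle F,g\rangle}$. Number its points by increasing loss. Then
$$\ell^j-\ell^1=\log(\Gamma_j/\Gamma_1),\qquad g_i^j\sim\text{exponential of rate }F_i,\tag{9}$$
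where the $\Gamma_j$ are the arrival times of a unit Poisson process. The $g^j_i$ are independent of each other and of these times.

**Locating the weights.** We cover the ranks by the *ranges* $[m,2m]$ for $m=n/4,n/8,\dots$, stopping at the first $m\le1$, and by their mirror images in $n/2$. Mirror ranges are always treated symmetrically. For a budget $q\ge C_0n^{1/4}$, with $C_0$ a large constant, put
$$\delta_m=q^{-2}(n/m)^{2/5}.$$
Let $A_q$ be the set of admissible $F'$ with $|F'-F|\le\delta_mF(2m)$ on every range. By concavity, $F$ is within a factor 2 of $F(2m)$ on $[m,2m]$. Since $\delta_m$ is small, $F'_i\ge F_i/2$ on $A_q$.

**Proposition 4.** *With $O(q+\log(1/F(n/2)))$ queries that do not depend on the instance, one can ensure that all consistent weights lie in $A_q$. W.h.p. the same can be done by comparing only feasible knapsacks.*

*Proof.* To measure $F(t)$, compare it with the midpoint of the interval known to contain it, and keep the upper or lower two thirds. This tolerates an error of one sixth of the interval in the test. First find $h$ with $h\le F(n/2)\le2h$, using $O(\log(1/F(n/2)))$ queries.

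Process the ranges by decreasing $m$, assuming a known $h$ with $h\le F(2m)\le2h$. The function $G(t)=F(m+mt)/h$ is concave on $[0,1]$, with values in $[1/2,4]$ and slopes in $[-1,4]$.

The *sag* of an interval is the excess of $G$ over its chord at the midpoint. On the whole interval, the excess is at most twice the sag. The sags of the dyadic intervals of length $2^{-j}$ sum to $O(2^{-j})$, because the slope has bounded variation. For $\delta\le1$, the number of dyadic intervals with sag above $\delta$ is therefore at most
$$\sum_j\min\{2^j,O(2^{-j}/\delta)\}=O(\delta^{-1/2}).\tag{10}$$

Run rounds with $\delta=1,1/4,1/16,\dots$. Each round starts from $[0,1]$. It measures the ends and midpoint of an interval within $\delta/10$, and recurses on both halves if the measured sag exceeds $3\delta/10$. Split intervals have sag above $\delta/10$, and unsplit ones have sag at most $\delta/2$. The round thus determines $G$ everywhere within $2\delta$, using $O(\delta^{-1/2})$ measurements. Each measurement costs $O(1)$ queries, since $G$ was already known within $O(\delta)$.

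Stop when $4\delta\le\delta_m$. The guarantee applies to every consistent $F'$, and it supplies $h$ for the next range. The total cost is $O(\sum_m\delta_m^{-1/2})=O(q)$.

Comparing two feasible knapsacks tests the sign of $(s-s')+\langle F,g-g'\rangle$. The differences of points of $\Pi$ are almost surely dense in $\mathbb R^n$, because the intensity is unbounded as $s\to\infty$. For a given $F$, only finitely many tests can be requested. So w.h.p. each of them is matched by a feasible pair, up to positive scaling and within the tolerated error on all of $\mathcal A$. □

The gaps in (9) fluctuate independently, whereas the remaining error $F'-F$ varies slowly with the rank. Their inner product is therefore subject to strong cancellation.

**Proposition 5.** *Let the $g_i$ be independent exponential variables of rates $F_i$, and*
$$Y=\max_{F'\in A_q}\Big|\sum_i(F'_i-F_i)(g_i-1/F_i)\Big|.$$
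*Then $\log\mathbb Ee^Y=O(\sqrt n\,q^{-3/2})$.*

*Proof.* Work on one range, in units of $F(2m)$. By (10), it splits into $O(\delta_m^{-1/2})$ intervals on which $F$ is within $\delta_m$ of its chord. On each interval, every $F'\in A_q$ is concave and within $3\delta_m$ of its own chord. Hence $F'-F$ has total variation at most $10\delta_m$ there.

Assign each rank to one interval containing it, and let interval $b$ receive $n_b$ ranks. By summation by parts, it contributes at most $11\delta_mM_b$ to $Y$, where $M_b$ is the largest absolute partial sum of its variables $F(2m)(g_i-1/F_i)$. These are independent centered exponentials with scale at most 2.

Doob's inequality gives $\mathbb E\exp(cM_b/\sqrt{n_b})=O(1)$ for a small constant $c$. We have $\delta_m\sqrt{n_b}=O(\sqrt n/q^2)$, which is small. Jensen's inequality then yields
$$\log\mathbb Ee^{11\delta_mM_b}=O(\delta_m\sqrt{n_b}).$$
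The $M_b$ are independent, and $\sum_bn_b\le3m$ on the range. By Cauchy–Schwarz,
$$\log\mathbb Ee^Y=O\Big(\sum_m\delta_m^{3/4}\sqrt m\Big)=O\Big(\sqrt n\,q^{-3/2}\sum_m(m/n)^{1/5}\Big).$$
The last sum is geometric. □

**Algorithm 2.**

1. Apply Proposition 4 with feasible comparisons and $q=C_1q_n$, where $C_1$ is a large constant. If a required pair does not exist, go to Step 2.
2. Run a tournament.

**Theorem 2.** *For symmetric agents, non-utilitarian weights and any $T\ge1$, Algorithm 2 certifies within*
$$O\big(q_n+\log(1/F(n/2))\big)+T$$
*comparisons of feasible knapsacks, with probability at least $1-n^{1/8}/T-o(1)$.*

In particular, $T=n^{1/4}=O(q_n)$ gives probability at least $1-n^{-1/8}-o(1)$.

*Proof.* For large $C_1$ we have $q\ge C_0n^{1/4}$ for all $n\ge2$, and Proposition 5 gives $\mathbb Ee^Y\le n^{1/16}$. Let $Y_j$ be the value of $Y$ at $g^j$. If the $j$-th point of $\Pi$ is optimal for some $F'\in A_q$, then
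$$\log(\Gamma_j/\Gamma_1)\le\langle F'-F,g^1-g^j\rangle\le Y_1+Y_j.$$
Given $\Gamma_1$, the later times form a unit Poisson process with independent marks. The expected number of such $j\ge2$ is thus at most
$$\mathbb E[\Gamma_1e^{Y_1}]\,\mathbb Ee^Y\le n^{1/8}.$$
By Markov's inequality, their number exceeds $T$ with probability at most $n^{1/8}/T$.

By Skorokhod's representation, we may assume $\Pi_p\to\Pi$ almost surely on cones. Since $F'_i\ge F_i/2$ on $A_q$, all points optimal for some $F'\in A_q$ lie in a single cone. By compactness, a point of $\Pi$ that is optimal nowhere on $A_q$ loses by a positive margin, so its counterpart in $\Pi_p$ eventually loses too. The bound therefore applies to the tournament. □

**A matching lower bound.** Call $\alpha$ *$\kappa$-spread* if $\alpha_i-\alpha_j\ge\kappa(j-i)/n^2$ whenever $j-i\ge\sqrt n$. The classical Gini weights $\alpha_i=(2(n-i)+1)/n^2$ are 2-spread. For large $n$, spread weights have $F(n/2)=\Omega(\kappa)$, so Theorem 2 gives $O_\kappa(q_n)$ queries.

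**Theorem 3.** *For each $\kappa>0$ there is $c_\kappa>0$ with the following property. Let $n$ be large, the agents symmetric, and $\alpha$ be $\kappa$-spread. With probability at least $1-O_\kappa(1/q_n)-o(1)$, no set of at most $c_\kappa q_n$ queries certifies. This holds even for queries on arbitrary utility vectors, chosen with knowledge of $\alpha$ and the instance.*

*Proof.* Let $q=\lfloor3c_\kappa q_n\rfloor$ and $L=\lfloor(n-1)/(5q)\rfloor\ge\sqrt n$. We construct a $q$-dimensional cube of admissible weights around $F$. We then show that every central section of codimension $\lfloor q/2\rfloor$ contains weights with a different optimum.

*The cube.* The second differences of $F$ are $-d_i$, where $d_i=\alpha_i-\alpha_{i+1}$. Take $q$ disjoint blocks of $5L$ consecutive indices in $\{1,\dots,n-1\}$, and divide each into five equal parts. Each part has $d$-mass at least $\kappa L/n^2$.

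In one block, let $\nu_1,\nu_3,\nu_5$ be the probability measures proportional to $d$ on parts 1, 3 and 5. Choose $a\in[0,1]$ such that $\nu=a\nu_1+(1-a)\nu_5-\nu_3$ has first moment zero. Then $a\ge1/5$. Define
$$\psi(i)=\frac{\kappa L}{n^2}\sum_j(i-j)_+\,\nu(j).$$
This function vanishes outside the block and at its ends. Its second differences are at most $d_i$ in absolute value. At the $l$-th index of part 2 it is at least $\kappa Ll/(5n^2)$. Since $F_i\le1$, the variance of $\langle\psi,g^j\rangle$ is at least
$$\sigma^2:=\kappa^2L^5/(75n^4).$$
Scale $\psi$ down so that equality holds. Doing this in each block gives $\psi_1,\dots,\psi_q$. For $t\in[-1,1]^q$, the function $F^t=F+\sum_bt_b\psi_b$ is concave and agrees with $F$ at $0$, $n-1$ and $n$. It is therefore admissible.

The vectors $\xi^j=(\langle\psi_b,g^j\rangle)_{b\le q}$ are independent and have independent coordinates. Each coordinate is log-concave with variance $\sigma^2$, so its density is at most $1/\sigma$ (Lovász and Vempala 2007). Put $\zeta^j=\xi^1-\xi^j$ for $2\le j\le q^3+1$.

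*Distance from subspaces.* Condition on $\xi^1$ and fix a subspace $U\subset\mathbb R^q$ of dimension $h=\lfloor q/2\rfloor$. By linear programming, some $\ell_1$-nearest point of $U$ to $\zeta^j$ agrees with $\zeta^j$ on $h$ coordinates that parametrize $U$. If the distance is at most $\sigma q/200$, the other coordinates lie in an $\ell_1$-ball of that radius, whose center is determined by these $h$ coordinates. Summing over the choices of coordinates, this has probability at most
$$2^q\,\frac{(q/100)^{q-h}}{(q-h)!}\le2^q(e/50)^{q/2}\le\frac12.$$
It happens for all $j$ with probability at most $2^{-q^3}$.

The orthogonal projections of rank $h$ have a $q^{-3}$-net in operator norm of size $e^{O(q^2\log q)}$. By Chebyshev's inequality, all $|\zeta^j|_2\le q^{5/2}\sigma$ with probability $1-O(1/q)$. On this event, replacing $U$ by its neighbor in the net changes each distance by at most $2\sigma\sqrt q$. Also, $\Gamma_{q^3+1}/\Gamma_1<q^4$ with probability at least $1-1/q$.

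Consequently, with probability $1-O(1/q)$, for *every* $U$ of dimension $h$ there is a $j$ with
$$\mathrm{dist}_1(\zeta^j,U)>\sigma q/400>4\log q>\ell^j-\ell^1.\tag{11}$$
The middle inequality holds for small $c_\kappa$, because $\sigma q=\Omega(\kappa\sqrt n\,q^{-3/2})=\Omega(\kappa c_\kappa^{-3/2}\log n)$. By compactness of the set of subspaces, this is an open condition on the best $q^3+1$ points. It therefore transfers to $\Pi_p$ with a loss $o(1)$ in probability.

*Conclusion.* Any $h$ queries test affine functions of $t$. Let $U$ contain their gradients. For $t\perp U$, the weights $F^t$ give the same answers as $F$. By duality,
$$\mathrm{dist}_1(\zeta^j,U)=\max\{\langle t,\zeta^j\rangle:t\perp U,\ |t|_\infty\le1\}.$$
By (11), some consistent $F^t$ strictly prefers point $j$ to point 1, which is the unique optimum for $F$. No knapsack is certified. Finally, $h\ge c_\kappa q_n$ for large $n$. □

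**Finding without certifying.** Bourdache and Perny observed that the true regret vanishes well before the minimax regret. Together with Theorem 3, the next result proves a polynomial separation between finding and certifying.

**Proposition 6.** *For symmetric agents, non-utilitarian weights and $0<\varepsilon<1$, the exact optimum can be found with probability at least $1-\varepsilon-o(1)$ after $O(n^{1/4}/\sqrt\varepsilon+\log(1/F(n/2)))$ queries that do not depend on the instance.*

*Proof.* Apply Proposition 4. Select a consistent $F'$ without looking at the instance, and return its optimum. Let $\phi_F$ be the density of $g^1$ in (9). The Kullback–Leibler divergence of $\phi_F$ from $\phi_{F'}$ is at most
$$\sum_i(F'_i/F_i-1)^2=O\Big(\sum_mm\delta_m^2\Big)=O(n/q^4).$$
By Pinsker's inequality, their total variation distance is $\delta=O(\sqrt n/q^2)$.

In coordinates $(\omega,g)$, with $\omega$ a suitable multiple of $e^s$, the process $\Pi$ has unit intensity. The optimum for $F$ minimizes $\omega/\phi_F(g)$. A point $(\omega,g)$ is optimal for both $F$ and $F'$ if no other point $(\omega',g')$ satisfies
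$$\omega'\le\omega\,\frac{\max(\phi_F,\phi_{F'})(g')}{\min(\phi_F,\phi_{F'})(g)}.$$
This region has measure $\omega(1+\delta)/\min(\phi_F,\phi_{F'})(g)$. Integrating the probability that it is empty over $(\omega,g)$ shows that the two optima coincide with probability at least $(1-\delta)/(1+\delta)$. Take $q=Cn^{1/4}/\sqrt\varepsilon$ with $C$ large. Both optima are almost surely unique, so the bound transfers to $\Pi_p$. □

## 7 Comparison of Strategies S1 and S2

Strategy S1 compares a minimax-regret knapsack with a challenger attaining its maximum regret. Strategy S2 repeatedly halves the longest of the intervals known to contain the ratios $\alpha_i/\alpha_1$. Both stop when the minimax regret is zero. Normalizing by $\alpha_1=1$ instead of $\sum_i\alpha_i=1$ multiplies each regret by a factor in $[1,n]$. The next result holds under either convention and any tie-breaking rule.

**Theorem 4.** *Let the agents be symmetric and let $\alpha$ be drawn from a density on $\mathcal A$, independently of the instance. As $p\to\infty$, the number of queries of S2 is bounded in probability, while that of S1 tends to infinity in probability.*

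*Proof.* Assume again that $\Pi_p\to\Pi$ almost surely on cones. For $F>0$, the best point of $\Pi$ wins by a positive margin throughout a neighborhood of $F$, and the same is eventually true in $\Pi_p$. S2 confines the weights to this neighborhood after a number of queries independent of $p$.

For S1, fix a convergent realization. It has three properties:

1. For each $\varepsilon>0$ there is $C_\varepsilon$ such that $s\ge-C_\varepsilon-\varepsilon|g|$ on $\Pi_p$ for all large $p$.
2. $\Pi$ has points with arbitrarily negative $s$, since each set $\{s<-L\}$ has infinite intensity.
3. For large $p$, some point of $\Pi_p$ has loss at most a constant $C$ for all admissible weights.

Fix $T$ and normalize the affine function tested by each query to have norm 1. Any subsequence has a further subsequence along which the functions at the finitely many nodes of depth at most $T$ in the decision tree converge. Take $F>0$ outside the zero sets of these limits, which excludes only a null set.

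We prove by induction along the path of $F$ that, for each fixed $t\in(0,1]$, the weights $tF$ are consistent for large $p$, and that the minimax regret $R_p$, in the units of $\Pi_p$, tends to infinity.

Consistency holds at the root. Assume it at some node, and let $(s,g)$ be the minimax-regret point. Its loss under $F$ is at most $R_p+C$. By property 1, $|g|=O(R_p+1)$ and $s\ge-O(R_p+1)$. If $R_p$ were bounded along a subsequence, its loss under $tF$ would be bounded below uniformly in $t$. By property 2, the optimal loss in $\Pi$ under $tF$ tends to $-\infty$ as $t\to0$, a contradiction. Hence $R_p\to\infty$.

Let $(s',g')$ be the challenger. It is optimal for some weights, so $s'\le C$. Also $s\le C$, since otherwise the point of property 3 would have smaller maximum regret. Property 1 now gives
$$|s|+|s'|=o(R_p+|g|+|g'|)=o(R_p+|g-g'|).$$
The challenger attains the regret, so $R_p=O(|s-s'|+|g-g'|)$. Together these imply $s-s'=o(|g-g'|)$. The limiting query therefore has no constant term, and it has the same nonzero sign at $F$ and $tF$. This completes the induction.

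For almost every $F$, S1 thus eventually needs more than $T$ queries along the chosen subsequence. By dominated convergence, the probability over $F$ of stopping within $T$ queries tends to 0 along it, and hence along the whole sequence. Averaging over realizations concludes the proof. □

The proof shows why S1 is slow. Its queries remain occupied with nearly utilitarian weights, which a few threshold queries would exclude.

## 8 Conclusion

On large random knapsacks, the leading cost of exact GSF elicitation is set by the number of welfare classes. For symmetric agents and well-spread weights, the cost is independent of the number of items and has order $(n/\log^2n)^{1/3}$. An optimum can thus be certified with far fewer answers than there are unknown weights.

Our results let $p\to\infty$ before $n$ grows and give no convergence rate, so they do not predict query counts for a hundred items. They also concern exact optimality: for symmetric agents, the utility differences at stake are only of order $\log p/p$. It remains open to obtain bounds uniform in $n$ and $p$, to determine the growth rate of S1, and to decide whether $n^{1/4}$ is optimal in Proposition 6.
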